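# How Few Sparse Solutions Can an Underdetermined System Have?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We count the solutions of a real $m\times n$ system $Ax=b$ that have at most $m$ nonzero entries, where $b\neq0$ and any $m$ columns of $A$ are independent. In their study of the basins of attraction of FOCUSS, Gorodnitsky and Rao gave $\binom{n-1}{m}+1$ as the minimum number. Small examples contradict this value. We prove that it is nevertheless correct up to an absolute constant factor for all $m<n$. We also prove that it is exactly correct whenever $2\le n-m\le n/K$, for an absolute constant $K$. In that range, equality holds only when $b$ is a multiple of a column. Geometrically, this determines the least number of hyperplanes spanned by $n\ge Kd$ points that span real projective $d$-space and of which any $d$ are independent. The earlier structure theory for such sets requires $n$ to be superexponential in $d$.**

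## I. Introduction

Sparsity alone leaves an underdetermined system with many candidate solutions. Let $A$ be an $m\times n$ matrix, $m<n$, with the *unique representation property* (URP): any $m$ columns are independent. Let $b\ne0$. Following [1], we call a solution of $Ax=b$ *sparse* if it has at most $m$ nonzero entries, and *degenerate* if it has fewer. The sparse solutions are the attractors of FOCUSS [1, Theorem 3], so their number $N$ counts the basins among which an initialization must choose.

Clearly $N\le\binom nm$. A degenerate solution merges several bases and lowers the count. If $b$ is a multiple of a column, then $N=\binom{n-1}{m}+1$, and Sections III-A and VI-A of [1] present this as the minimum. The reasoning there does not address the combined effect of many slightly degenerate solutions. That effect is our subject.

With $d=n-m$, the question concerns the hyperplanes spanned by $n$ points in $d$-space. The case $d=2$ is the de Bruijn–Erdős theorem [2]. For $d=3$ and large $n$, see Purdy and Smith [3]. Most recent work treats *ordinary* hyperplanes, which contain exactly $d$ of the points. Green and Tao [4] described planar sets with few ordinary lines, and Ball [5] treated $d=3$. Lin and Swanepoel [6], the closest earlier work, treated every $d\ge4$ for $n$ superexponential in $d$. Bounds without such a restriction come from projecting to the plane [7], [8]. They are of order $\binom n{d-1}/d$, which for $n\ge2d$ falls short of $\binom{n-1}{m}$ by a factor of order $d$.

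We find the order of magnitude of the minimum of $N$ for all real systems, and its exact value for $n\ge Kd$. The passage from triangular grids to cubic curves is due to Green and Tao. The use of cones, trisecants, and binary forms follows Lin and Swanepoel. The new ingredient is Theorem 3, which shows that short grids in the $d$ directions at one solution contribute mostly disjoint sets of points to a single cubic. High dimension therefore strengthens the planar information.

Section II gives the formulation, Section III the bounds, and Section IV the analysis. The longer proofs are in the appendices. Our two main theorems concern real systems, and their constants are not computed. We do not determine the exact minimum for $n<Kd$.

## II. Geometric Formulation and Background

Assume $d\ge2$. The space $\mathcal C=\{x:Ax\in\mathbb Rb\}$ has dimension $d+1$. Its $n$ coordinate functionals define a set $P$ of points spanning $\mathbb{RP}^d$. By the URP, a vector in $\ker A$ with $d$ zero entries vanishes. Hence any $d$ points of $P$ are independent, and the sparse solutions correspond bijectively to the hyperplanes spanned by $P$.

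We call any spanning set with this independence property a *configuration*. Every configuration comes from a system: take for $\ker A$ a hyperplane of $\mathcal C$ containing no nonzero vector with $d$ zeros. We call the spanned hyperplanes *solutions*. The *zeros* of a solution are the points on it. Its *dimension*, as in [1], is the number of points off it.

Let $N_0$ and $N_1$ count the solutions with exactly $d$ and $d+1$ zeros. For a uniformly random $d$-subset of $P$, let $d+e$ be the number of zeros of the solution it spans. Put
$$F=\binom{n-1}{m}=\frac dn\binom nd,\qquad \eta=\Pr(e=0)=N_0\Big/\binom nd .$$

For $T\subset P$ with $|T|\le d-2$, projection from the span of $T$ gives a configuration $P/T$ with the same $m$. We call it a *section*, and its points keep their names. It corresponds to deleting the columns in $T$. The average of $\eta(P/T)$ over all $T$ of a given size is $\eta(P)$. A *plane section* has $|T|=d-2$ and consists of $m+2$ points.

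A plane section is dual to an arrangement of $q=m+2$ lines. Suppose it has $t_k$ vertices of multiplicity $k$ and $f_j$ faces with $j$ sides. Melchior's identity [9] and the Szemerédi–Trotter theorem [10] state that
$$t_2=3+\sum_{k\ge4}(k-3)t_k+\sum_{j\ge4}(j-3)f_j,\tag{1}$$
$$\sum_{j\ge k}t_j=O(q^2/k^3+q/k).\tag{2}$$

All algebraic curves below are complex. We use the following classical facts.

- Distinct irreducible curves of degrees $a$ and $b$ share at most $ab$ points (Bézout).
- If two plane cubics meet in exactly nine points, a cubic through eight of them contains the ninth (Chasles).
- The smooth points of an irreducible plane cubic form a group in which collinear triples sum to zero.
- A line bundle of degree $r\ge0$ on a smooth projective curve has at most $r+1$ independent sections.

## III. Bounds on the Number of Sparse Solutions

### A. Small Systems

*Example 1:* The eight vertices of a cube span 12 planes with four points and 8 planes with three. This familiar configuration gives a real $5\times8$ system with $N=20$, whereas $F+1=22$.

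### B. Lower Bounds

*Theorem 1:* There is an absolute constant $c>0$ such that every real system with $m<n$, the URP, and $b\neq0$ has
$$N\ge c\binom{n-1}{m}.$$

*Proof:* See Section IV-B.

*Theorem 2:* There is an absolute constant $K$ such that every real system with the URP, $b\neq0$, and $2\le n-m\le n/K$ has
$$N\ge\binom{n-1}{m}+1 .$$
Equality holds if and only if $b$ is a multiple of a column of $A$.

*Proof:* See Appendix C.

When $m/n\to0$, an elementary count gives the sharp leading constant. The argument is the one behind Tits's inequality for Steiner systems [12].

*Proposition 1:* For a real or complex system with the URP and $b\ne0$, we have $N_0\ge\left(1-\frac{2m}{n+2}\right)F$.

*Proof:* We may assume $m\ge2$ and $d+2>m$. Let $I$ count the independent $(d+1)$-subsets of $P$. The $d+1$ hyperplanes spanned within such a subset contain disjoint sets of the other $m-1$ points. So at most $m-1$ of them are not ordinary, and $mN_0\ge(d+2-m)I$.

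Fix a solution of least dimension. It accounts for at most $\binom{n-1}{d}$ of the $d$-subsets, and by the URP every other solution has dimension above $m/2$. Let $D$ count the $d$-subsets that span other degenerate solutions. Then $Dm/2\le(m-1)I$ and $N_0+D\ge F$. Eliminating $I$ and $D$ gives the bound. □

## IV. Analysis

### A. Highly Degenerate Solutions

The first lemma extends a planar count of Kelly and Moser [11].

*Lemma 1:* If a solution has dimension $p\le m/2$, then $N_0\ge p\binom{n-2p+1}{d-1}$. In particular, fix $\lambda\ge1$ and let $n/d$ be large in terms of $\lambda$. If $2\le p\le\min(n/10,\lambda n/d)$, then $N_0\ge3F/2$.

*Proof:* Let $Z$ be the zero set, and fix $y\notin Z$. The lines from $y$ to the other $p-1$ points outside $Z$ meet the span of $Z$ in at most $p-1$ points $w$.

Choose $U\subset Z$ of size $d-1$ one point at a time, keeping every $w$ outside its span. When $|U|=j\le d-2$, the span of $U\cup\{w\}$ contains at most $j+1$ points of $P$. Each $w$ therefore forbids at most one choice, and we obtain at least $\binom{n-2p+1}{d-1}$ sets $U$. The sets $U\cup\{y\}$ span distinct ordinary hyperplanes.

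For $p\le n/10$ and large $n/d$, the bound is at least $Fp\exp(-3pd/n)$. This function of $p$ is log-concave, and it exceeds $3F/2$ at both $p=2$ and $p=\lambda n/d$. □

*Lemma 2:* Let $p$ be the least dimension of a solution. If $E\ge2$, $0<\theta<1$, and $n\ge200d/\theta^2$, then
$$\Pr(2\le e\le E)\le3E\eta,\qquad \Pr(e>E)\le O(1/E+\theta)+1.01(1-p/n)^{d-1}.$$

*Proof:* Two random lines of a random plane section meet at a vertex of multiplicity $e+2$. The first bound thus follows from (1). Summing (2) over dyadic ranges gives $\Pr(E<e\le\theta n)=O(1/E+\theta)$.

Two zero sets share fewer than $d$ points. By inclusion–exclusion, at most $2/\theta$ of them have size $s>\theta n$, and their sizes total at most $1.01n$. Each contributes probability at most $(s/n)^d\le(s/n)(1-p/n)^{d-1}$. □

### B. Local Structure

*Theorem 3:* Let $d\ge10$, let $L\ge10$ be an integer, and suppose $\Pr(e=1)\ge1/2$. Choose uniformly a pair consisting of a plane section and a line containing exactly three of its points. With probability $1-O(L(\eta+1/d))$, these three points lie on an irreducible cubic containing at least $dL/10$ points of the section. The implied constant is absolute.

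*Proof:* See Appendix A.

*Proof of Theorem 1:* The case $d=1$ is trivial. Take an integer $K$ as in Theorem 2, enlarged as needed below. Only $n<Kd$ remains, and it suffices to bound $\eta$ below by a constant.

First consider configurations with $Kd\le n\le3Kd$ and $d$ large. If $p\le10n/d$, Lemma 1 gives $\eta\ge1/(3K)$. Otherwise, if $\eta$ is small, Lemma 2 with suitable absolute $E$ and $\theta$ gives $\Pr(e=1)\ge1/2$. If $\eta+1/d$ were small enough, Theorem 3 with $L=40K$ would then produce a cubic with more than $n$ points. Thus $\eta$ is bounded below in this range.

Now let $n<Kd$. If $m$ is large, average over the sections of dimension $\lfloor m/K\rfloor$, which lie in the range just treated. If $m$ is bounded, average over plane sections and use $t_2\ge3$ from (1). □

### C. Global Structure

*Theorem 4:* Consider a sequence of configurations, with least solution dimension $p$, for which
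$$d\to\infty,\quad n/d\to\infty,\quad n=O(d^2),\quad\eta=O(d/n),\quad pd/n\to\infty.\tag{3}$$
Eventually there is an irreducible curve of degree at most $d+1$ containing all but at most $9n/d$ points of $P$. It is the only irreducible curve of degree at most $2d$ containing at least $0.7n$ points of $P$.

*Proof:* See Appendix B.

Such curves come very close to violating Theorem 2. Take a cyclic subgroup of order $n$ on a real elliptic normal curve, as in [6]. When $\sqrt n\ll d\ll n$, the count at the end of Appendix C gives $N=(1+o(1))F$. Yet every solution of this system has at least $m-1$ nonzero entries. A nearly minimal number of basins therefore does not imply that a very sparse solution exists.

## Appendix A: Proof of Theorem 3

We use the same name for a point of a plane section and for its dual line. Solutions are vertices of the dual arrangement.

**i) Flags.** Let $v$ be a solution with zero set $Z$ of size $d+1$. The coordinates in $Z$ satisfy a single linear relation on $\mathcal C$, with no zero coefficient. Rescale them so that $\sum_{s\in Z}x_s=0$. Up to a positive factor there are two ways to do this, which we call *orientations*. The *line* $(i,j)$ is the locus where the coordinates in $Z\setminus\{i,j\}$ vanish. It is directed so that $x_i$ increases from $v$.

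A *flag* $(v;i,j,k)$ is an oriented $v$ with three distinct zeros. Its plane is the section by $S=Z\setminus\{i,j,k\}$. Since $x_i+x_j+x_k=0$ there, the flag identifies the six edges at $v$ with the six edges at the origin of the triangular lattice
$$\{(a,b,c)\in\mathbb Z^3:a+b+c=0\}.$$
The 12 flags at $v$ in this plane give all 12 identifications that respect cyclic adjacency. Probabilities below refer to uniform flags.

Call a triple vertex *clean* in its plane if its six faces are triangles and its six neighbors are triple. By (1), at most $16t_2$ triple vertices of a plane are unclean. Summed over all planes, $\sum t_2/\sum t_3=3\eta/\Pr(e=1)$. So a flag is unclean with probability $O(\eta)$.

Through clean vertices, the identification extends triangle by triangle over any convex lattice region. Lattice lines map into lines of the arrangement. Write $i_a,j_b,k_c$ for the lines on which the first, second, or third lattice coordinate has the indicated value. Transport along a fixed lattice path is an injective partial map on flags, so it cannot increase the probability of an event.

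Call a clean flag *flat* if $i_{-1},i_0,i_1$ are distinct collinear points. For fixed oriented $v$ and fixed $i,j$, at most four $k$ give flat flags. Indeed, each of $i_{\pm1}$ is one of the two new zeros at a neighbor of $v$ on the line $(i,j)$. Suppose $k$ and $l$ gave the same pair. The $d$ points $(Z\setminus\{j,k,l\})\cup\{i_{-1},i_1\}$ would span a hyperplane containing both $k$ and $l$. That hyperplane would be $v$, although $i_1\notin Z$.

Consider the three convex strips of lattice points within distance 10 of the segments
$$\{(a,-a,0)\},\quad\{(a,0,-a)\},\quad\{(0,a,-a)\},\qquad|a|\le L.$$
A flag is *$L$-regular* if its identification extends through clean vertices over these strips, and no vertex within distance 10 of the origin carries a flat flag of this plane. The union bound gives
$$\Pr(\text{not }L\text{-regular})=O(L\eta+1/d).\tag{A.1}$$

**ii) The cubic of a regular flag.** The vertices $(a,-a,0)$, $|a|\le L$, have distinct images. Otherwise they would exhaust the vertices of the line $k_0$. The line $k_1$, which must meet $k_0$, would then equal some $i_a$ or $j_{-a}$, yet it crosses each of these within the strip.

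Hence the lines $i_a,j_{-a}$ of this strip are all distinct. The same holds in the other two strips.

For $|a|,|b|,|c|\le4$, the points $i_a,j_b,k_c$ lie on a cubic $\gamma$, by the argument of [4]. In detail, the nine lines through a lattice vertex and its six neighbors form a Chasles configuration. Choose $\gamma$ through the nine at the origin and through $i_2$, which imposes at most nine conditions. Applying Chasles at the neighbors of the origin, in cyclic order, gives all indices $\pm2$. The vertices $(2,-1,-1)$ and $(3,-1,-2)$ and their symmetric images give the rest.

The cubic $\gamma$ is irreducible. Suppose it had a line component $\ell$. Each lattice vertex gives a collinear triple, and at most three of these triples lie along components of $\gamma$. Every other triple has exactly one point on $\ell$. Consider the four disjoint seven-vertex hexagons centered at
$$(0,0,0),\quad(3,-3,0),\quad(0,3,-3),\quad(-3,0,3).$$
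One of them has no exceptional triple. Its seven relations force the indicator of $\ell$ to be an arithmetic progression, hence constant, on each family of three points. One family then lies on $\ell$, giving a flat flag.

The points $i_a,j_b,k_c$ are smooth on $\gamma$, since they occur in collinear triples of distinct points. The same hexagon relations, now in the group of $\gamma$, give
$$i_a=i+a\delta,\qquad j_b=j+b\delta,\qquad k_c=k+c\delta\tag{A.2}$$
for indices of size at most 2, with $2\delta\ne0$.

If a line passes through two adjacent vertices whose other lines satisfy (A.2), it satisfies (A.2) too. Its dual point is the intersection of two chords, both of which contain the predicted point. This propagates (A.2) along each strip to all indices of size at most $L$. In particular, the labels in different strips agree.

**iii) Agreement between planes.** Suppose all planes determined by five zeros $i,j,k,l,h$ of $v$ are $L$-regular. Fix $0<|a|\le L$. Let $M_s$ be the pair of new zeros at the $a$th vertex of the line $(i,s)$. In the plane $(i,j,k)$, step ii) gives $M_j\cap M_k=\{i_a\}$.

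Four pairs that pairwise meet in exactly one element have a common element. So $i_a$ is the same point of $P$ in all these planes, and likewise for the other families.

Call $(v;i,j,k,l)$ *good* if its four planes are $L$-regular and their labels agree. By (A.1), this fails with probability $O(L\eta+1/d)$.

**iv) The curve of a line.** Fix oriented $v$ and $i,j$, and put $Y=Z\setminus\{i,j\}$. Choose coordinates in which the points of $Y$ are coordinate vectors and every other point has the form
$$(1:u:(h_s)_{s\in Y}),$$
with the first coordinate generic. The plane $(i,j,s)$ has coordinates $(1:u:h_s)$. The distinct numbers $u_a=u(i_a)=u(j_{-a})$ record the vertices of the line $(i,j)$ and do not depend on $s$.

Suppose this plane is 10-regular, with cubic $\gamma_s$. On $\gamma_s$, the function $u$ is projection from $s$. It identifies $z$ only with $-s-z$. Since $2\delta\neq0$, the map
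$$z\mapsto(u(z),u(z+\delta))$$
is birational onto an irreducible curve of bidegree $(2,2)$ in $\mathbb P^1\times\mathbb P^1$. No smooth point of $\gamma_s$ shares its image with another point.

This curve contains the 20 points $(u_a,u_{a+1})$, $-10\le a\le9$. Two distinct such curves share at most eight points, so the curve is independent of $s$. Let $X$ be its normalization, and let $z_a\in X$ lie over $(u_a,u_{a+1})$. We obtain normalization maps $\psi_s:X\to\gamma_s$ with $\psi_s(z_a)=i_a$.

Translation by $\delta$ induces an automorphism $\sigma$ of $X$, also independent of $s$. It swaps the two coordinates and then passes to the other point with the same first coordinate.

Put $s^*=\psi_s^{-1}(s)$ and $g_s=h_s\circ\psi_s$. Let $D$ be the polar divisor of $u$ on $X$, which has degree 2. Then $g_s$ has a simple pole at $s^*\notin D$, and its other poles are bounded by $D$. We need two consequences.

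*(a) Among indices $s$ giving the same labels $i_a$, $|a|\le10$, at most three have the same $s^*$.*

If four did, then $1$, $u$, and their four functions $g_s$ would span a space of dimension at most 4. The five points $i_0,\dots,i_4$ and the other $d-5$ points of $Y$ would be dependent.

*(b) If $(v;i,j,k,l)$ is good and $0<|t|\le L$, the image of $l_t$ in the plane $(i,j,k)$ is $\psi_k(\sigma^tl^*)$.*

The map $(1:u:g_k:g_l)$ traces an irreducible curve of degree at most 4 in the section by $Z\setminus\{i,j,k,l\}$. This curve contains all $i_a$ and $j_b$. The same construction for the line $(l,j)$ gives a curve containing all $l_t$ and $j_b$. The two curves share 21 points, so they coincide.

Thus $l_t$ is the image of some $z\in X$. Projecting to the plane $(i,j,l)$ and using (A.2) gives $z=\sigma^tl^*$.

**v) Overlapping progressions.** The progressions in (b) start at many different points, but they could still overlap heavily. We show that this is rare.

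Say that $l\in S$ *blocks* a 10-regular flag $(v;i,j,k)$ if there is a map from the normalization of its cubic to the section by $S\setminus\{l\}$ with these properties:

- hyperplanes pull back to divisors of degree 4;
- composing with projection from $l$ gives the normalization map;
- the image contains $i_a$ for $|a|\le10$;
- the point over $k$ maps to $l$.

In the coordinates of step iv), such a map is $(1:u:g_k:G)$. Here $G$ has a double pole at $k^*$, has its other poles bounded by $D$, and satisfies $G(z_a)=h_l(i_a)$.

For fixed $(v;i,j)$, let $R\subset Y$ be a largest class of 10-regular indices with identical labels $i_a$, $|a|\le10$. Step iii) gives $\mathbb E|Y\setminus R|=O(\eta d+1)$.

Suppose $l$ blocks $k\in R$. The 21 values $h_l(i_a)$ determine $G$, and hence $k^*$. They also show $l\notin R$, since otherwise $G=g_l$, which has no double pole. By (a), at most $3|Y\setminus R|$ members of $R$ are blocked. Therefore
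$$\Pr(\text{blocked})=O(\eta+1/d).\tag{A.3}$$

Call an $L$-regular index $k$ *isolated* if there is no 10-regular index $l$, with the same labels for $|a|\le10$, such that $l^*=\sigma^tk^*$ for some $1\le t\le L$.

If such $l$ and $t$ exist, transport the flag to the lattice point $(0,-t,t)$. The new flag has zeros $i,j_{-t},k_t$. It has the same plane and the same points $i_a$, $|a|\le10$. If it is 10-regular, it has the same cubic by Bézout, and the map $(1:u:g_k:g_l)$ shows that $l$ blocks it.

Summing (A.1), for 10-regularity, and (A.3) over $t$, a random index fails to be isolated with probability $O(L(\eta+1/d))$.

**vi) Counting.** By Markov's inequality, with probability $1-O(L(\eta+1/d))$, at least half of the $l\in S$ are isolated and make $(v;i,j,k,l)$ good. By (a), they supply at least $(d-2)/6$ distinct points $l^*$.

For distinct such points, isolation makes the $L$-element sets $\{\sigma^tl^*:1\le t\le L\}$ disjoint. The map $\psi_k$ identifies at most one pair of points. By (b), $\gamma_k$ contains at least $L(d-2)/6-1\ge dL/10$ points of the section. □

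## Appendix B: Proof of Theorem 4

Call a plane section *cubic* if an irreducible cubic contains 99% of its points.

**i) Almost every plane section is cubic.** Lemma 2 and (3) give $\Pr(e=1)\to1$. Fix $\epsilon>0$, and apply Theorem 3 with $L=\lfloor\epsilon/(\eta+1/d)\rfloor$. By (3), $L\to\infty$ and $dL/10\ge c_\epsilon n$ for some $c_\epsilon>0$.

Thus a random pair in a random plane section lies on an irreducible cubic with at least $c_\epsilon n$ points, with probability $1-O(\epsilon)-o(1)$. Distinct irreducible cubics share at most nine points. So in any section the sizes $g$ of these cubics total at most $(1+o(1))m$, and
$$1-O(\epsilon)-o(1)\le\mathbb E\sum(g/m)^2\le(1+o(1))\,\mathbb E\max g/m .$$
Letting $\epsilon\to0$ proves the claim.

**ii) A trisecant fact.** We recall a standard fact, also used in [6], with its proof. Let $\Gamma_1,\Gamma_2\subset\mathbb P^3$ be irreducible curves of degree between 2 and 9, possibly equal. Consider points $y$ such that $\Gamma_1\cup\{y\}$ is not planar and, for infinitely many $z\in\Gamma_1$, the line $yz$ contains a point $z'\in\Gamma_2\setminus\{y,z\}$. *There are $O(1)$ such $y$.*

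These points form a constructible set of bounded complexity, so it suffices to exclude a curve of them. For a general ruling of the cone with vertex $y$, the tangents at $z$ and $z'$ lie in its tangent plane. As $y$ moves with a general $z$ fixed, $z'$ moves. So general tangents of the two curves are coplanar.

Projection of $\Gamma_2$ from a general tangent of $\Gamma_1$ then has zero derivative and is constant. Hence $\Gamma_2$ lies in a plane, necessarily unique, containing all these tangents. This plane contains $\Gamma_1$ and $y$, a contradiction.

**iii) Sections of dimension three.** Fix $T$ with $|T|=d-3$. No three points of $P/T$ are collinear. Call $l$ a *center* if $P/(T\cup\{l\})$ is cubic, and let $K_l$ be the corresponding cubic cone.

If there are two centers, their cones are distinct. They meet in a curve of degree at most 9 containing at least $0.98m-O(1)$ points. For any center $l$, some component of this curve other than a line lies on $K_l$, by Bézout. By step ii), apart from $O(1)$ centers, exactly one such component does, and it projects birationally from $l$.

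This component misses at most $0.04m$ points, so it is the same curve $\Gamma_T$ for all these centers. Discard also its $O(1)$ singular points. Then either

- $\Gamma_T$ has degree 3 and $l\notin\Gamma_T$, or
- $\Gamma_T$ has degree 4 and $l\in\Gamma_T$.

Call the discarded centers, or the only center if there is just one, *exceptional*.

In the degree 4 case, call a pair $(l,y)$ an *error* if $l$ is a nonexceptional center and $y\in P/T$ lies on $K_l\setminus\Gamma_T$. The line $ly$ is then a secant or tangent of $\Gamma_T$. By step ii), projection from all but $O(1)$ points $y$ is birational, and each such $y$ lies on $O(1)$ secants or tangents. So there are $O(m)$ errors.

**iv) Assembling the curve.** Choose $S$ of size $d-2$ at random, and consider the sections by $S\setminus\{l\}$ for $l\in S$. The expected number of $l$ that are exceptional centers is $O(d/m)$. The expected total number of errors $(l,y)$ is $O(d)$. So, with probability $1-o(1)$, the section $P/S$ is cubic, no $l$ is exceptional, and there are $o(n)$ errors. Fix such an $S$.

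Let $\psi:X\to\gamma$ normalize its cubic, and take the points of $S$ as coordinate vectors. Each $\Gamma_{S\setminus\{l\}}$ is parametrized by $(\psi:g_l)$. Here $g_l$ is a meromorphic section of the degree 3 bundle $\psi^*\mathcal O(1)$, with no pole in the degree 3 case and one simple pole in the degree 4 case.

At most two $g_l$ have no pole. Three would place five points in a four-dimensional vector space modulo the other $d-5$ points of $S$, contradicting independence.

The image $\Gamma$ of $(\psi:(g_l)_{l\in S})$ therefore contains at least $(0.99-0.08)m-o(n)\ge0.8n$ points of $P$. If the $g_l$ have $r$ distinct poles, then $\deg\Gamma\le r+3\le d+1$.

The curve spans a vector space of dimension at most $r+4$ and at least $d$. Hence $r\ge d-4$, and at least $d-6$ of the $g_l$ have an unshared pole. At that pole the curve passes through $l$. So at most four points of $S$ lie off $\Gamma$.

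Let $\Gamma'$ be irreducible of degree at most $2d$, with at least $0.7n$ points of $P$. Its projection from $S\setminus\{l\}$ shares more than $8d$ points with $\Gamma_{S\setminus\{l\}}$, so the two coincide. This holds for every $l\in S$, and therefore $\Gamma'=\Gamma$.

In particular, $\Gamma$ does not depend on $S$. The number of points of a random $S$ off $\Gamma$ is at most 4 with probability $1-o(1)$, and its variance is at most its mean. Chebyshev's inequality bounds the mean by 8. Hence $|P\setminus\Gamma|\le9n/d$. □

## Appendix C: Proof of Theorem 2

A solution of dimension 1 exists exactly when $b$ is a multiple of a column, and then $N=F+1$. If the theorem fails, there is a sequence of configurations with $n/d\to\infty$, $N\le F+1$, and no such solution.

**i) Reduction to (3).** Write $F_n=\binom{n-1}{d-1}$. If a point lies on more than $4(F_n-F_{n-1})=4\binom{n-2}{d-2}$ ordinary hyperplanes, delete it. Exactly those hyperplanes disappear. The remaining points still span and satisfy $N<F_{n-1}+1$, so there is still no solution of dimension 1.

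Repeat until no such point is left. If $n'$ points remain, then
$$0\le F_n+1-4(F_n-F_{n'}),$$
which gives $n'\ge n/2$. We may thus assume
$$\eta(P/\{y\})\le4d/n\quad\text{for every }y\in P.\tag{C.1}$$
For $d=2$, read this as the fraction of pairs through $y$ that span ordinary lines.

Suppose $d$ stays bounded along a subsequence. Lemma 1 forces $p>n/10$. Lemma 2 then gives an absolute $E$ with $\Pr(e\le E)\ge0.05$. So $N\ge0.05\binom nd/\binom{d+E}d$, which eventually exceeds $F+1$.

Hence $d\to\infty$, and Lemma 1 gives $pd/n\to\infty$. Since $\eta\le2d/n$, Lemma 2 gives $\Pr(e=1)\to1$. Finally,
$$(1-o(1))\binom nd\Big/(d+1)=N_1\le F+1$$
gives $n=O(d^2)$. Thus (3) holds for $P$ and, by (C.1), uniformly for all $P/\{y\}$.

**ii) All points lie on the curve.** Let $\Gamma$ be the curve of Theorem 4. It spans $\mathbb P^d$, since otherwise $p\le9n/d$. If it had degree $d$, its $d$-subsets would span distinct hyperplanes, giving $N\ge\exp(-10)\binom nd>F+1$. So $\deg\Gamma=d+1$.

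Suppose $y\in P\setminus\Gamma$. The projection of $\Gamma$ from $y$ has degree at least $d-1$ and dividing $d+1$, hence equal to $d+1$. Theorem 4 applied to $P/\{y\}$ says that this curve has degree at most $d$. Therefore $P\subset\Gamma$.

Every point of $P$ is smooth on $\Gamma$. At a singular point, all spanned hyperplanes would be ordinary, contrary to (C.1).

**iii) The group law.** We claim that $P$ embeds in an abelian group so that $d+1$ distinct points lie on a hyperplane exactly when their sum is a fixed element.

By Appendix B, the normalization of $\Gamma$ has genus at most one. In genus one, the hyperplane sections form a complete linear system, and the claim is Abel's theorem.

In genus zero, the hyperplane sections are the binary forms of degree $d+1$ in the kernel of a linear functional $\omega$. Say that a form *annihilates* a functional if the functional vanishes on all its multiples. For $T\subset P$, let $Q_T$ be the form with roots $T$, and put $\omega_T(f)=\omega(Q_Tf)$.

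For almost all $T$ of size $d-3$, a quadratic annihilates $\omega_T$. To see this, take a good $(v;i,j,k,l)$ with $L=10$ and $T=Z\setminus\{i,j,k,l\}$. By Bézout, the curve $(1:u:g_k:g_l)$ of Appendix A is the projection of $\Gamma$ from $T$.

Both $\gamma_k$ and $\gamma_l$ are now singular, and their singularities lie under the fixed points of the same automorphism $\sigma$. So $1,u,g_k,g_l$ all take equal values at its two fixed points, or all have zero derivative at its double fixed point. Restriction to this divisor of degree 2 therefore has rank at most one on the four-dimensional space $\ker\omega_T$. Its kernel contains all quartics vanishing on the divisor, as required.

Suppose no quadratic annihilates $\omega$, and reveal a random $T$ one point at a time. At the first step $U\to U\cup\{s\}$ that creates a quadratic annihilator, $s$ is a root of a cubic annihilating $\omega_U$.

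That cubic is unique up to scale. Indeed, $\omega_U$ acts on forms of degree at least 5. In those degrees, two independent cubics generate every multiple of their greatest common divisor, so they would yield a quadratic annihilator. Thus a quadratic annihilates $\omega_T$ with probability at most $3d/m\to0$, a contradiction.

So a quadratic annihilates $\omega$. Move its roots to $0,\infty$, or its double root to $\infty$. These parameters lie over a singular point of $\Gamma$ and are not in $P$. The hyperplane condition becomes $\prod z_s=\text{const}$ or $\sum z_s=\text{const}$, proving the claim.

**iv) The points nearly fill a coset.** Fix $y,y'\in P$. By (C.1) and averaging, some plane section $P/S$ with $y,y'\notin S$ has only $o(n)$ ordinary lines through $y$ or $y'$. For a suitable group element $c_S$, the two reflections
$$z\mapsto c_S-y-z,\qquad z\mapsto c_S-y'-z$$
each map all but $o(n)$ points of $P$ into $P$. So does translation by $y-y'$, uniformly in $y$ and $y'$.

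The composition of two such translations maps some point of $P$ into $P$. Hence $H=P-P$ is a subgroup. Each of its elements has $n-o(n)$ representations as a difference, so $|H|=n+o(n)$. After translating, we may assume $P\subset H$.

**v) The count.** Put $r=d+1$. For a nontrivial character $\chi$ of $H$,
$$\Big|\sum_{y\in P}\chi(y)\Big|\le|H|-n=o(n).$$
Let $e_r(\chi)$ be the coefficient of $\zeta^r$ in $\prod_{y\in P}(1+\zeta\chi(y))$. Cauchy's estimate on the circle of radius $\rho=3r/n$, with the arithmetic–geometric mean inequality, gives
$$|e_r(\chi)|\le\rho^{-r}\big(1+o(\rho)+\rho^2\big)^{n/2}\le2^{-r}\binom nr .$$

By orthogonality of characters, the number $N_1$ of $r$-subsets with the prescribed sum satisfies
$$\left|N_1\Big/\binom nr-\frac1{|H|}\right|\le2^{-r}.$$

No hyperplane contains more than $d+1$ points of $\Gamma$, so $N=\binom nd-dN_1$. Since $|H|\ge n$,
$$N\Big/\binom nd\ \ge\ \frac dn+\frac{m}{n(d+1)}-m2^{-d}.$$
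As $n=O(d^2)$ and $d\to\infty$, this gives $N\ge F+\binom nd/(3d)>F+1$, the desired contradiction. □
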